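\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\Des}{\mathrm{Des}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Cand}{\mathrm{Cand}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}
\title{Identifying Linear DAGs with Dependent Latent Variables from Third- and Fourth-order Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
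We study linear non-Gaussian acyclic models with causal edges both among latent and among observed variables. Cai, Gao and Hara identified the latent structure and the ancestral relationships among the observed variables, assuming that each observed variable has one latent parent and that no edge joins two clusters.

We weaken both assumptions and recover the entire DAG, including the edges among the observed variables. The algorithm runs in polynomial time and uses only the third- and fourth-order cumulants, whatever the number of latent variables. Order four cannot be lowered. For models with at most one latent parent per observed variable and arbitrary edges between clusters, we give a necessary and sufficient graphical condition for the DAG to be identifiable. For general DAGs, we give an order, read off from the graph, at which two cumulant tensors determine the distributional equivalence class. The results hold under explicit genericity conditions.
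\end{abstract}
\end{frontmatter}

\section{Introduction}
Hidden common causes are a basic obstacle to learning a causal directed acyclic graph (DAG) from observational data. The PC algorithm \cite{SGS} and the linear non-Gaussian acyclic model (LiNGAM) \cite{Shimizu} assume that there are none. Fast Causal Inference \cite{SGS} allows them, but does not describe how they affect one another.

Hoyer et al.\ \cite{Hoyer} added latent variables to LiNGAM. The resulting model, LvLiNGAM, is an instance of overcomplete independent component analysis (ICA), so the full distribution determines its mixing matrix \cite{EK}. Much is known about what this matrix reveals. Salehkaleybar et al.\ \cite{Saleh} and Yang et al.\ \cite{Yang} described the ambiguity in assigning its columns to variables. Adams et al.\ \cite{Adams} found graphical conditions under which it determines the coefficients. Dai et al.\ \cite{Dai} characterized distributional equivalence for arbitrary graphs and recovered the equivalence class from the matrix. These results leave the recovery of the matrix itself to overcomplete ICA.

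Cumulants offer an algebraic alternative. For canonical models, in which the latent variables are independent sources, Schkoda et al.\ \cite{Schkoda} recover the mixing matrix from cumulants, and Cai and Hara \cite{CaiHara} recover the sparsest DAG. Both methods examine pairs of variables. For a pair with $\ell\ge1$ confounders they use cumulants of order greater than $\ell+2$.

For causally related latent variables, the methods of \cite{Silva,Triad,GIN} rely on pure children, that is, observed variables that are independent of the other observed variables given their latent parents. Cai, Gao and Hara \cite[Theorem 3.21]{CGH} removed this requirement. They assume that each observed variable has a single latent parent, so that the observed variables fall into clusters, and that edges among observed variables stay inside the clusters. From cumulants and independence tests they identify the clusters, the latent DAG and the ancestral relationships among the observed variables. They leave the edges among the observed variables undetermined, and they name the relaxation of the two assumptions as a problem for future work.

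\subsection{Contributions}
We address these questions, and we determine the order of cumulants that is needed.
\begin{enumerate}
\item We identify the entire DAG in a class that contains all the graphs of \cite{CGH} and allows several latent parents and edges between clusters. Only the third- and fourth-order cumulants are used, and the running time is polynomial (Theorem~\ref{thm:main}).
\item For every DAG in which each latent variable has at least two children, we give an explicit $k$ such that the cumulants of orders $k-1$ and $k$ determine the mixing matrix and the equivalence class (Theorem~\ref{thm:mixing}). Latent hierarchies and edges from observed to latent variables are allowed here.
\item We determine exactly which DAGs remain identifiable when the restriction on edges between clusters is deleted from the assumptions of \cite{CGH} (Theorem~\ref{thm:iff}).
\item We show that cumulants of order at most three do not suffice, even for the graphs of \cite{CGH} (Proposition~\ref{prop:three}).
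\end{enumerate}

Our starting point is the uniqueness condition of Lovitz and Petrov \cite{LP} for tensor decompositions, for which Sivan \cite{Sivan} recently gave a polynomial-time algorithm. We show that for a causal model this condition becomes a count of children. The fourth-order cumulant tensor violates it as soon as some latent variable has just two children. In our class, however, the deficit is at most one, and appending the third-order tensor as an extra slice makes it up.

Section~\ref{sec:prelim} states the model and the assumptions. Section~\ref{sec:method} presents the method and the main theorem. Section~\ref{sec:limits} gives the limits of identifiability, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{LvLiNGAM}
Let $\G$ be a DAG on $\bm V=\bm L\cup\bm X$, with $q$ latent variables $\bm L$, listed first, and $p$ observed variables $\bm X=(X_1,\dots,X_p)^\top$. Put $n=p+q$. We write $\Pa(v)$, $\Ch(v)$, $\Anc(v)$ and $\Des(v)$ for the parents, children, ancestors and descendants of $v$. Square brackets add $v$ itself, as in $\Ch[v]=\Ch(v)\cup\{v\}$. Unit vectors are denoted by $\delta_i$. Throughout, every latent variable has at least two children. A latent variable with fewer can be eliminated without changing the distribution of $\bm X$ \cite{Saleh,Dai}.

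The model is
\begin{equation}\label{eq:model}
\bm V=F\bm V+\bm u,
\end{equation}
where the entry $f_{wv}$ of $F$ is nonzero exactly when $v\to w$. The disturbances $u_v$ are independent and non-Gaussian, with finite moments of the orders used. Then $\bm X=M\bm u$, where the mixing matrix $M$ consists of the last $p$ rows of $(I-F)^{-1}$. Its columns are $m_v$, $v\in\bm V$, and $m_S$ denotes the family $(m_v)_{v\in S}$. We have
\begin{equation}\label{eq:MQ}
M(I-F)=[\,0\;\;I_p\,].
\end{equation}
Hence the first $q$ columns of $I-F$ are a basis of $\ker M$. We call this $n\times q$ matrix $N$ and denote its rows by $g_v$.

The model has \emph{block form} if no edge goes from $\bm X$ to $\bm L$, as is assumed in \cite{CGH}. In that case
\begin{equation}\label{eq:block}
F=\begin{bmatrix}A&0\\ \Lambda&B\end{bmatrix},\qquad
M=(I-B)^{-1}[\,W\;\;I_p\,],\qquad W=\Lambda(I-A)^{-1},
\end{equation}
so that $m_L=\sum_j w_{jL}m_{X_j}$ for every $L\in\bm L$. The assumptions of \cite{CGH} are as follows.
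\begin{itemize}
\item[\textbf{A1.}] Every observed variable has exactly one latent parent.
\item[\textbf{A2.}] Every latent variable has two or more children, including an observed one.
\item[\textbf{A3.}] No edge joins observed children of different latent variables.
\end{itemize}
They also assume faithfulness (\textbf{A4}) and nonzero higher-order cumulants (\textbf{A5}). An appendix of \cite{CGH} weakens A1 to ``at most one latent parent'' (\textbf{A1$'$}). Under A1$'$, the \emph{cluster} $\Cl(L)$ is the set of observed children of $L$.

\begin{definition}
A \emph{private child} of $L\in\bm L$ is an observed variable whose only latent parent is $L$. In block form, let $\Omega(L)$ be the set of observed children of $L$ and of its latent descendants. We say that $X_i$ \emph{dominates} $L$ if $X_i\in\Omega(L)\subset\Ch[X_i]$.
\end{definition}
A private child may have any observed parents and children, so it need not be pure. We replace A1--A3 by the following conditions on each $L\in\bm L$.
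\begin{itemize}
\item[\textbf{B1.}] If an observed child of $L$ has several latent parents, all in $\Anc[L]$, then $L$ has at least two private children.
\item[\textbf{B2.}] $L$ has two or more children, including a private one.
\item[\textbf{B3.}] If $L$ is dominated, then $\Omega(L)$ consists of private children of $L$.
\end{itemize}
Under A1$'$, B1 is vacuous and B2 is A2. If A3 also holds, then $\Omega(L)$ lies in a single cluster whenever $L$ is dominated, which gives B3. Thus B1--B3 hold for every graph considered in \cite{CGH}. Note that B3 permits any edges between clusters, as long as no member of a set $\Omega(L)$ is a parent of all its other members.

The results of \cite{CGH} hold for generic parameters. We make the genericity explicit. The \emph{term rank} of a matrix is the largest number of nonzero entries with no two in the same row or column.
\begin{itemize}
\item[\textbf{B4.}] The rank of every submatrix of $I-F$ equals its term rank.
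\end{itemize}
Multiplying the columns of $I-F$ by indeterminates makes its nonzero entries algebraically independent. So, for each $\G$, B4 fails only on a null set of coefficients. It is a form of the rank faithfulness used in \cite{Adams,Dai}. Working with term ranks in place of path ranks goes back to Ingleton and Piff \cite{IP}, and it underlies the edge ranks of \cite{Dai}.

\subsection{Cumulants}
Let $\kappa^{(k)}_v$ be the $k$-th cumulant of $u_v$. By independence and multilinearity, the $k$-th order cumulant tensor of $\bm X$ is
\begin{equation}
C^{(k)}=\sum_{v\in\bm V}\kappa^{(k)}_v\,m_v^{\otimes k}.
\end{equation}

\begin{definition}
For nonempty $T\subset\bm L$, let $\partial T$ be the set of vertices outside $T$ that have a parent in $T$. An integer $k\ge3$ is \emph{admissible} for $\G$ if
\begin{equation}\label{eq:adm}
2|T|\le(k-2)(|\partial T|-1)\qquad\text{for all nonempty }T\subset\bm L.
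\end{equation}
A set $T$ that attains equality is \emph{tight}.
\end{definition}
The last member of $T$ in a causal order has two children outside $T$, so $|\partial T|\ge2$. The admissible orders are therefore the integers $k\ge3$ with
\[
k\ \ge\ 2+\max_T\frac{2|T|}{|\partial T|-1}.
\]
In particular, $4$ is admissible if and only if $|\partial T|\ge|T|+1$ for all $T$. Our assumption on the disturbances is the following.
\begin{itemize}
\item[\textbf{B5($k$).}] Every $\kappa_v^{(k)}$ is nonzero. With $\tau_v=\kappa_v^{(k-1)}/\kappa_v^{(k)}$, every tight set contains an $L$ such that $\tau_L\ne\sum_{c\in\Ch(L)}f_{cL}\tau_c$.
\end{itemize}
This excludes a null set of cumulants. If $k-1$ is also admissible, no set is tight, and B5($k$) only asks for nonzero $k$-th cumulants, as A5 does.

We use two known results.
\begin{proposition}[Lovitz and Petrov {\cite[Theorem 2]{LP}}]\label{prop:LP}
Let $k\ge3$, and let $\mathcal T=\sum_{a=1}^n x_{a,1}\otimes\dots\otimes x_{a,k}$ be a sum of nonzero terms. Put $d_j(S)=\dim\spn\{x_{a,j}:a\in S\}$. Suppose that $2|S|\le1+\sum_{j=1}^k(d_j(S)-1)$ whenever $|S|\ge2$. Then every expression of $\mathcal T$ as a sum of at most $n$ product tensors has these same $n$ terms.
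\end{proposition}

\begin{proposition}[Matroid partition \cite{EF}]\label{prop:EF}
Let $r_1,r_2$ be the rank functions of two matroids on a finite set $E$. If $|S|\le r_1(S)+r_2(S)$ for all $S\subset E$, then $E$ is the union of an independent set of the first matroid and an independent set of the second.
\end{proposition}

\section{Proposed Method}\label{sec:method}
The method has three stages. Stage I recovers the columns of $M$. Stage II assigns columns to the observed variables, which gives the edges among them. Stage III recovers the edges that leave latent variables.

The input consists of population cumulants. A feature is \emph{identified} in a class of models if any two models of the class with the same input share it. DAGs are compared up to renaming the latent variables.

\subsection{Stage I: Recovering the Mixing Matrix}\label{sec:I}
If $L$ has exactly two children, then $m_{\Ch[L]}$ consists of three vectors in a plane. Their contribution to $C^{(4)}$ is a binary quartic, and it has a one-parameter family of decompositions into three terms (see, e.g., \cite{SLK}). So the decomposition of $C^{(4)}$ alone is not unique.

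We therefore combine two orders, as Schkoda et al.\ \cite{Schkoda} do for pairs of variables. Put $z_v=(m_v^\top,\tau_v)^\top\in\R^{p+1}$. Appending $C^{(k-1)}$ to $C^{(k)}$ as one more slice gives the tensor
\begin{equation}\label{eq:stack}
\sum_{v\in\bm V}\kappa_v^{(k)}\,z_v\otimes m_v^{\otimes(k-1)}.
\end{equation}
Let $r(S)$ and $\hat r(S)$ be the ranks of $m_S$ and $z_S$.

\begin{lemma}\label{lem:count}
Assume B4. Let $k$ be admissible and let every $\kappa^{(k)}_v$ be nonzero. Then B5($k$) holds if and only if
\begin{equation}\label{eq:count}
2|S|\le(k-1)(r(S)-1)+\hat r(S)\qquad\text{for all }S\subset\bm V\text{ with }|S|\ge2.
\end{equation}
If no set is tight, \eqref{eq:count} holds with $r(S)$ in place of $\hat r(S)$.
\end{lemma}
Inequality \eqref{eq:count} is the hypothesis of Proposition~\ref{prop:LP} for the tensor \eqref{eq:stack}. This yields a result that needs neither block form nor B1--B3.

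\begin{theorem}\label{thm:mixing}
Let $k$ be admissible for $\G$, and assume B4 and B5($k$). Every LvLiNGAM with at most $q$ latent variables and the same $C^{(k-1)}$ and $C^{(k)}$ has exactly $q$ latent variables, and its mixing matrix equals $M$ up to the order and scale of the columns.

Among the models satisfying these assumptions, the two tensors identify $q$, the ancestral relationships among $\bm X$, and the distributional equivalence class of $\G$ in the sense of \cite{Dai}. If no set is tight, $C^{(k)}$ alone suffices.
\end{theorem}

\begin{lemma}\label{lem:four}
Under B2, the order $4$ is admissible.
\end{lemma}

The algorithm of Sivan \cite{Sivan} applies to \eqref{eq:stack}. To keep the paper self-contained, we give a direct procedure for $k=4$ in Algorithm~\ref{alg:I}. It starts from a span of rank-one matrices, as in \cite{FOOBI}, and ends with the classical simultaneous diagonalization \cite{LRA}. Here $H_0^+$ is the Moore--Penrose inverse of $H_0$.

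\begin{algorithm}[ht]
\caption{Recovering the mixing matrix}\label{alg:I}
\small
\begin{algorithmic}[1]
\State Arrange $C^{(4)}$ as a $p^2\times p^2$ matrix $H_0$, and $C^{(3)}$ as a $p\times p^2$ matrix $H_1$.
\State Arrange $H_1H_0^+H_1^\top$ as a row $H_2$ of length $p^2$.
\State Form a $(p+1)^2\times p^2$ matrix as follows. For $i,j\le p$, row $(i,j)$ is that of $H_0$. Rows $(i,p+1)$ and $(p+1,i)$ are row $i$ of $H_1$. Row $(p+1,p+1)$ is $H_2$. Let $\mathcal S$ be its column space.
\State Compute the space $\mathcal E$ of symmetric third-order tensors on $\R^{p+1}$ with all slices in $\mathcal S$.
\State Draw independent standard Gaussian $a,b\in\R^{p+1}$. Let $D_a,D_b:\mathcal E\to\mathcal S$ be the contractions with $a$ and $b$.
\State Write each eigenvector of $D_bD_a^{-1}$ as $\pm z\otimes z$, and return the first $p$ entries of each $z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algI}
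If $4$ is admissible and B4 and B5(4) hold, then with probability one Algorithm~\ref{alg:I} returns the columns of $M$, up to order and scale.
\end{theorem}

\subsection{Stage II: Identifying the Edges among Observed Variables}\label{sec:II}
From now on the model has block form. The ancestral relationships among $\bm X$ are known, so we number $\bm X$ in a causal order. We scale each recovered column so that its first nonzero entry is $1$. As in \cite{Saleh,Yang}, the candidates for the column of $X_i$ are
\[
\Cand(i)=\{v\in\bm V:\ m_v\text{ has support }\Des[X_i]\}.
\]

\begin{lemma}\label{lem:cand}
Under B4, the sets $\Cand(i)$ are disjoint. The set $\Cand(i)$ consists of $X_i$ and the latent variables $L$ with $X_i\in\Omega(L)\subset\Des[X_i]$.
\end{lemma}
Any choice of $\sigma(i)\in\Cand(i)$ for all $i$ gives an invertible lower triangular matrix $M_\sigma=[m_{\sigma(1)},\dots,m_{\sigma(p)}]$. The true choice gives $(I-B)^{-1}$. Selecting among such choices by sparsity is an idea of \cite{Adams,Yang,CaiHara}. There may be exponentially many choices, but under B3 two passes suffice.

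Call $v$ \emph{paired} if $g_v$ is nonzero and proportional to another nonzero row of $N$. This property does not depend on the basis of $\ker M$ or on the scales of the columns, so it can be read from the output of Stage I.

\begin{algorithm}[ht]
\caption{Assigning columns to the observed variables}\label{alg:II}
\small
\begin{algorithmic}[1]
\For{$i=p,\dots,1$}
\State For each $v\in\Cand(i)$, expand $\delta_i$ in $m_v,m_{\sigma(i+1)},\dots,m_{\sigma(p)}$.
\State Keep the candidates with the fewest nonzero coefficients.
\State If one of these is paired, keep only the paired ones.
\State Let $\sigma(i)$ be any remaining candidate. Mark $i$ if two remain.
\EndFor
\State For each marked $i$, switch $\sigma(i)$ to the other remaining candidate if this reduces the number of nonzero entries of $M_\sigma^{-1}$.
\State Return $M_\sigma^{-1}$ and $\hat W=M_\sigma^{-1}M_{\mathrm{rest}}$, where $M_{\mathrm{rest}}$ consists of the unused columns.
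\end{algorithmic}
\end{algorithm}

Call a latent variable \emph{exceptional} if it is dominated and has no parents.

\begin{theorem}\label{thm:algII}
Under B2--B4, the output $M_\sigma^{-1}$ has the same zero pattern as $I-B$. Its rows equal those of $I-B$, except possibly at children of exceptional variables. Up to the order and scale of the columns, $\hat W$ equals $W$, except that the column of an exceptional variable may be replaced by another vector with the same support.
\end{theorem}

\subsection{Stage III: Identifying the Edges from Latent Variables}\label{sec:III}
It remains to factor $W=\Lambda(I-A)^{-1}$. For this it is enough to locate one private child of each latent variable.

\begin{algorithm}[ht]
\caption{Recovering the edges from latent variables}\label{alg:III}
\small
\begin{algorithmic}[1]
\For{each column $L$ of $\hat W$}
\State Among the rows that are nonzero at $L$, let $R_L$ be those of smallest support.
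\State If $R_L$ has one row, select it. Otherwise select a row proportional to another in $R_L$.
\EndFor
\State Let $W_0$ consist of the selected rows. Return $W_0^{-1}$ and $\hat WW_0^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algIII}
Under B1--B4, the row selected for $L$ belongs to a private child of $L$. The matrices $W_0^{-1}$ and $\hat WW_0^{-1}$ have the zero patterns of $I-A$ and $\Lambda$, respectively.
\end{theorem}

\subsection{Summary}\label{sec:summary}
The three stages together give the main result.

\begin{theorem}\label{thm:main}
Consider the LvLiNGAMs in block form that satisfy B1--B4 and B5(4). In this class, $C^{(3)}$ and $C^{(4)}$ identify the entire DAG: the number of latent variables, the edges among $\bm L$, the edges from $\bm L$ to $\bm X$, and the edges among $\bm X$. They also identify the coefficients up to the scales of the latent variables, except possibly on edges into children of exceptional variables.

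With probability one, Algorithms~\ref{alg:I}--\ref{alg:III} compute the DAG with $p^{O(1)}$ exact arithmetic operations and one eigendecomposition of size $n<2p$.

The identifiability statements also hold with the single tensor $C^{(k)}$ as input, for any $k\ge5$, if B5(4) is replaced by the condition that every $\kappa^{(k)}_v$ is nonzero.
\end{theorem}
The last statement, with $k=6$, covers symmetric disturbances.

\begin{example}
Let $L_1,\dots,L_q$, $q\ge2$, form a complete DAG in this order. Give $L_j$ the private children $X_{2j-1}$ and $X_{2j}$, and let $X_{2q+1}$ be a child of every $L_j$. Add the path $X_1\to X_2\to\dots\to X_{2q+1}$. Both A1 and A3 fail, and no observed variable is pure. The pair $X_{2q},X_{2q+1}$ has $q$ confounders, so the order used by the pairwise test of \cite{Schkoda} grows with $q$.

Conditions B1 and B2 clearly hold. Each $\Omega(L_j)$ has at least three members and each observed variable has at most one child, so B3 holds too. Hence, for every $q$, the DAG is generically recovered from cumulants of order at most four.
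\end{example}

\section{Limits of Identifiability}\label{sec:limits}
\subsection{Arbitrary Edges between Clusters}
We now keep A1$'$ and A2 and place no restriction on the edges among $\bm X$. Even the clusters can then be unidentifiable.

\begin{example}\label{ex:rev}
Let $L_1=\epsilon_1$, $L_2=aL_1+\epsilon_2$, and
\[
X_1=L_2+e_1,\qquad X_2=\lambda L_2+bX_1+e_2,\qquad X_3=L_1+cX_1+e_3.
\]
Put $L_2'=-e_1$ and $L_1'=(L_2'-\epsilon_2)/a$. Substitution gives
\begin{gather*}
X_1=-aL_1'+a\epsilon_1,\qquad X_2=\lambda L_2'+(b+\lambda)X_1+e_2,\\
X_3=L_1'+(c+1/a)X_1+e_3.
\end{gather*}
The second model also satisfies A1 and A2, and it has the same number of edges. Its latent edge is reversed, and $X_1$ has moved to the other cluster.
\end{example}

The next theorem shows that the only obstruction is a reversal of this kind along a path.

\begin{definition}
Let $L\ne K$ be latent and let $X_i\in\Cl(K)$. The triple $(L,K,X_i)$ is \emph{reversible} if
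\begin{enumerate}
\item $L$ has no parents, and there is exactly one directed path from $L$ to $K$;
\item $|\Cl(K)|\ge2$;
\item $\Omega(L)\subset\Ch[X_j]$ for every observed $X_j\in\Pa[X_i]$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:iff}
Consider the LvLiNGAMs in block form that satisfy A1$'$, A2, B4 and B5(4).
\begin{enumerate}
\item In this class, $C^{(3)}$ and $C^{(4)}$ always identify the edges among $\bm X$.
\item If $\G$ has no reversible triple, they identify $\G$.
\item If $\G$ has a reversible triple, then for almost all coefficients, a model of the class with different clusters gives the same distribution of $\bm X$.
\end{enumerate}
\end{theorem}
A graph satisfying A3 has no reversible triple. The graphs of \cite{CGH} are therefore identified even when A3 is not known to hold. The criterion of Dai et al.\ \cite{Dai} decides when two graphs are equivalent in general. Theorem~\ref{thm:iff}, which we prove directly, says when a graph has no equivalent inside this class. Condition 3 of the definition resembles the condition of Yang et al.\ \cite{Yang} for exchanging a parentless confounder with a disturbance.

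\subsection{Cumulants of Order Three}
\begin{proposition}\label{prop:three}
Let $\G$ have the edges $L\to X_1$, $L\to X_2$ and $X_1\to X_2$. Let $\G'$ be $\G$ with the last edge reversed. For a nonempty open set of coefficients, variances and third cumulants on $\G$, some model on $\G'$ has the same cumulants of orders at most three. Both models can be taken to satisfy A1--A3, B4 and B5(4).
\end{proposition}
Thus no genericity assumption can reduce the order in Theorem~\ref{thm:main}, even if only the ancestral relationships are sought.

\section{Conclusion}\label{sec:conclusion}
Third- and fourth-order cumulants identify the whole DAG in a class of LvLiNGAMs with dependent latent variables, several latent parents and edges between clusters. The order four is optimal for this class. With at most one latent parent per observed variable, reversible triples are the only obstruction to identifying the DAG.

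Our results concern population cumulants. We have not studied finite-sample behavior and report no experiments. A practical implementation would need tests for the rank and zero decisions. We do not have a polynomial-time algorithm for the identifiable graphs of Theorem~\ref{thm:iff} that violate B3. Finally, the order in Theorem~\ref{thm:mixing} is not optimal for every graph: for two variables with many confounders, the use of more than two orders in \cite{Schkoda} gives a smaller value.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Auxiliary Lemmas}
Assumption B4 is in force throughout this section.

\begin{lemma}\label{lem:rows}
The following hold in every submatrix of $I-F$.
\begin{enumerate}
\item[(a)] A minimal linearly dependent set of rows spans a coordinate subspace.
\item[(b)] Nonzero rows that are all orthogonal to one vector with no zero entries are linearly independent.
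\item[(c)] Two nonzero rows are proportional if and only if they have the same one-element support.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a minimal dependent set of $s$ rows. Its rank, and hence its term rank, is $s-1$. By Hall's theorem, some subset of these rows has fewer nonzero columns than members. Proper subsets are independent, so this subset is the whole set. The rows thus lie in a coordinate subspace of dimension at most $s-1$, and they span it. This proves (a). A nonzero coordinate subspace is not orthogonal to a vector with no zero entries, which gives (b). Part (c) follows from the case $s=2$.
\end{proof}

\begin{lemma}\label{lem:path}
In any induced subgraph of $\G$, the total effect of $v$ on $w\ne v$ is nonzero if and only if the subgraph has a directed path from $v$ to $w$. In particular, row $i$ of $M$ has support $\Anc[X_i]$, and in block form column $L$ of $W$ has support $\Omega(L)$.
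\end{lemma}
\begin{proof}
Without a path the effect is zero. In general it equals, up to sign, the minor obtained from the corresponding principal submatrix of $I-F$ by deleting row $v$ and column $w$. Given a path, take the entries of its edges and the diagonal entries of the vertices off the path. They show that this minor has full term rank, so it is nonzero by B4. Finally, $w_{jL}$ is the total effect of $L$ on $X_j$ in the subgraph induced by $\bm L\cup\{X_j\}$.
\end{proof}
Every latent variable has an observed descendant, so no column of $M$ is zero. The next lemma is related to the sparsity argument of \cite{Adams}.

\begin{lemma}\label{lem:flat}
For $U\subset\bm V$, we have $\delta_i\in\spn m_U$ if and only if $\spn m_{\Ch[X_i]}\subset\spn m_U$.
\end{lemma}
\begin{proof}
By \eqref{eq:MQ}, $\delta_i\in\spn m_{\Ch[X_i]}$, which proves one direction. Conversely, let $\delta_i=My$ with $y$ supported in $U$, and put $t=(I-F)^{-1}y$. The observed part of $t$ is $My=\delta_i$. Hence the support $T$ of $t$ satisfies $T\cap\bm X=\{X_i\}$. By Lemma~\ref{lem:rows}(b), the nonzero rows of $(I-F)_{\bm V\setminus U,\,T}$ are independent.

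Let $w\in\Ch[X_i]\setminus U$. Row $w$ is one of these rows. So there is a $t'$ supported in $T$ such that $(I-F)t'$ is $1$ at $w$ and $0$ on the rest of $\bm V\setminus U$. By \eqref{eq:MQ}, $M(I-F)t'$ is a multiple of $\delta_i$, and so lies in $\spn m_U$. Therefore $m_w\in\spn m_U$.
\end{proof}

\section{Proofs of the Results in Section \ref{sec:I}}
\subsection{The proof of Lemma \ref{lem:count}}
Let $|S|\ge2$, $r=r(S)$ and $\nu=|S|-r$. If $\nu=0$, then $r\ge2$ and $2|S|=2r\le k(r-1)+1$. Since $\hat r(S)\ge r$, this gives \eqref{eq:count}.

Suppose $\nu>0$. The vectors $t\in\R^q$ for which $Nt$ is supported in $S$ form a space of dimension $\nu$. Let $T$ be the union of their supports. A generic vector of this space has support exactly $T$. The nonzero rows of $N_{\bm V\setminus S,\,T}$ are indexed by $Z=(T\cup\partial T)\setminus S$, and they are independent by Lemma~\ref{lem:rows}(b). Hence
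\[
\nu=|T|-|Z|,\qquad r=|S|-\nu\ge|T|+|\partial T|-|Z|-\nu=|\partial T|.
\]
By \eqref{eq:adm},
\[
2\nu\le2|T|\le(k-2)(|\partial T|-1)\le(k-2)(r-1).
\]
Adding $2r$ gives $2|S|\le k(r-1)+2$. If this is strict, then \eqref{eq:count} holds even with $r$ in place of $\hat r(S)$. If it is an equality, then $T$ is tight and $Z=\emptyset$, so $T\cup\partial T\subset S$. By B5($k$), there is an $L\in T$ for which $z_L-\sum_cf_{cL}z_c$ is a nonzero multiple of $\delta_{p+1}$. Thus $\hat r(S)=r+1$, and \eqref{eq:count} holds again.

Conversely, suppose that B5($k$) fails at a tight set $T$, and put $S=T\cup\partial T$. The family $z_S$ satisfies the $|T|$ independent relations $z_L=\sum_cf_{cL}z_c$, $L\in T$. So $r(S)\le\hat r(S)\le|\partial T|$, while $2|S|=k(|\partial T|-1)+2$. This violates \eqref{eq:count}. \qed

\subsection{The proof of Theorem \ref{thm:mixing}}
By Lemma~\ref{lem:count}, Proposition~\ref{prop:LP} applies to \eqref{eq:stack}. A second model with at most $q$ latent variables expresses this tensor as a sum of at most $n$ terms of the form $y\otimes(m')^{\otimes(k-1)}$, one for each of its columns $m'$. These terms coincide with those of \eqref{eq:stack}, which proves the first assertion. If no set is tight, the same argument applies to $C^{(k)}$.

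If two models satisfy the assumptions and have the same tensors, apply the first assertion to one with the larger number of latent variables. It shows that their mixing matrices agree. By Lemma~\ref{lem:path}, $X_i\in\Anc[X_j]$ if and only if the support of row $i$ is contained in that of row $j$.

By Jacobi's identity, each minor of $M$ equals a minor of $I-F$ up to sign. By B4, each submatrix of $M$ therefore has its generic rank. Dai et al.\ \cite[Proposition 1, Lemmas 2 and 3]{Dai} show that two graphs with $|\partial T|\ge2$ for all $T$ are distributionally equivalent if and only if these generic ranks agree after a permutation of the columns. Hence the two graphs are equivalent. \qed

\subsection{The proof of Lemma \ref{lem:four}}
Choose a private child of each member of $T$. These are $|T|$ distinct elements of $\partial T$. Let $L$ be the last member of $T$ in a causal order. It has a second child, which lies outside $T$ and is not a private child of any other latent variable. Hence $|\partial T|\ge|T|+1$. \qed

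\subsection{The proof of Theorem \ref{thm:algI}}
Since $\hat r(S)\in\{r(S),r(S)+1\}$, inequality \eqref{eq:count} with $k=4$ gives
\begin{equation}\label{eq:two}
|S|\le2r(S)-1\quad\text{and}\quad|S|\le2\hat r(S)-2\qquad\text{for }|S|\ge2.
\end{equation}

\emph{Step 1: the vectors $m_v\otimes m_v$ are independent.} This is a case of the Segre bound \cite{NT}, and we recall the argument. Fix $v$. By \eqref{eq:two}, every $S\subset\bm V\setminus\{v\}$ satisfies $|S|\le2(r(S\cup\{v\})-1)$. By Proposition~\ref{prop:EF}, the other columns split into two sets, each independent modulo $m_v$. For each set, choose a linear form that vanishes on it and equals $1$ at $m_v$. The product of the two forms vanishes at every column except $m_v$, which proves the claim.

\emph{Step 2: $\mathcal S$ has the basis $z_v\otimes z_v$.} Let $P_0$ and $P_1$ have the columns $m_v\otimes m_v$ and $\tau_vm_v$, and put $D=\mathrm{diag}(\kappa_v^{(4)})$. Then $H_0=P_0DP_0^\top$ and $H_1=P_1DP_0^\top$. As $P_0$ has full column rank, $P_0^\top H_0^+P_0=D^{-1}$. Therefore
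\[
H_1H_0^+H_1^\top=P_1DP_1^\top=\sum_v\kappa^{(4)}_v\tau_v^2\,m_vm_v^\top.
\]
The matrix in line 3 of the algorithm is thus $\sum_v\kappa_v^{(4)}(z_v\otimes z_v)(m_v\otimes m_v)^\top$. The claim follows from Step 1.

\emph{Step 3: $\mathcal E$ has the basis $z_v^{\otimes3}$.} These tensors lie in $\mathcal E$ and are independent. By Step 2, any element of $\mathcal E$ can be written as $\sum_wz_w\otimes z_w\otimes y_w$. Its symmetry gives
\begin{equation}\label{eq:sym}
\sum_wz_w\otimes(z_w\otimes y_w-y_w\otimes z_w)=0.
\end{equation}
Suppose that some $y_v$ is not a multiple of $z_v$. For $S\subset\bm V\setminus\{v\}$, let $r_1(S)$ be the rank of $z_S$ modulo $z_v$, and let $r_2(S)$ be its rank modulo $\spn\{z_v,y_v\}$. For nonempty $S$, \eqref{eq:two} gives
\[
r_1(S)+r_2(S)\ge2\hat r(S\cup\{v\})-3\ge|S|.
\]
So $\bm V\setminus\{v\}=S_1\cup S_2$, with $S_j$ independent for $r_j$. Choose a linear form $\alpha$ that vanishes on $z_{S_1}$ and has $\alpha(z_v)=1$. Choose forms $\beta,\gamma$ that vanish on $z_{S_2}$ and have $\beta(z_v)=\gamma(y_v)=1$ and $\beta(y_v)=\gamma(z_v)=0$. Applying $\alpha\otimes\beta\otimes\gamma$ to \eqref{eq:sym} gives $1=0$. Hence every $y_v$ is a multiple of $z_v$.

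\emph{Step 4.} The map $D_a$ sends $z_v^{\otimes3}$ to $(a^\top z_v)\,z_v\otimes z_v$. It is invertible with probability one, and $D_bD_a^{-1}$ then has the eigenvectors $z_v\otimes z_v$ with eigenvalues $b^\top z_v/a^\top z_v$. No two $z_v$ are proportional, so the eigenvalues are distinct with probability one. \qed

\section{Proofs of the Results in Sections \ref{sec:II}--\ref{sec:summary}}
\subsection{The proof of Lemma \ref{lem:cand}}
By Lemma~\ref{lem:path}, $m_{X_j}$ has support $\Des[X_j]$. These sets are distinct because $\G$ is acyclic. The support of $m_L$ is the union of $\Des[X_j]$ over $X_j\in\Omega(L)$. If it equals $\Des[X_i]$, then $\Omega(L)\subset\Des[X_i]$, and $X_i\in\Des[X_j]$ for some $X_j\in\Omega(L)$. Acyclicity forces $j=i$. The converse is immediate. \qed

\subsection{The proof of Theorem \ref{thm:algII}}
Let $K$ be dominated. A latent child of $K$ would contribute its own private child to $\Omega(K)$, contrary to B3. So $\Ch(K)=\Omega(K)$, and this set consists of at least two private children. If $K$ is exceptional, then $\Ch(K)$ is also disjoint from $\Omega(L)$ for all $L\ne K$.

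\emph{The first pass.} We prove by downward induction that $\sigma(i)=X_i$ if $i$ is unmarked, and that for marked $i$ the remaining candidates are $X_i$ and an exceptional variable dominated by $X_i$.

Let $Y$ be the union of the sets $\Ch(K)$ over the latent variables $K=\sigma(j)$ with $j>i$. By induction, all members of $Y$ come after $X_i$, the columns assigned to them span $\spn m_Y$, and every other later variable has its own column. Let $L\in\Cand(i)$ be latent. Since $X_i\in\Omega(L)$, the variable $L$ is none of these $K$, and so $\Omega(L)\cap Y=\emptyset$. By \eqref{eq:MQ} and \eqref{eq:block},
\[
\delta_i=m_{X_i}-\sum_{j>i}b_{ji}m_{X_j}
=\frac{m_L}{w_{iL}}-\sum_{j>i}\frac{w_{jL}+b_{ji}w_{iL}}{w_{iL}}\,m_{X_j}.
\]
The terms with $X_j\in Y$ are the same in both expressions, so they contribute equally to the two counts. The numerator $w_{jL}+b_{ji}w_{iL}$ is the total effect of $L$ on $X_j$ in the subgraph induced by $\bm L\cup\{X_i,X_j\}$. By Lemma~\ref{lem:path}, it is nonzero exactly when $X_j\in\Omega(L)\cup\Ch(X_i)$. Hence $X_i$ attains the minimum count, and $L$ ties with it exactly when $X_i$ dominates $L$.

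In case of a tie, $X_i$ is a private child of $L$, so at most one $L$ ties. Since $L$ has another private child, $X_i$ is paired. The row $g_L$ has support $\Pa[L]$. By Lemma~\ref{lem:rows}(c), $L$ is paired exactly when it has no parents, that is, when it is exceptional. This completes the induction.

\emph{The second pass.} Let $i$ be marked, with exceptional variable $K$. Under either choice, the columns assigned to $\Ch(K)$ span $\spn m_{\Ch(K)}$. These sets are disjoint for different marked indices. So the rows of $M_\sigma^{-1}$ indexed by $\Ch(K)$ depend only on the choice at $i$, and the rows outside all such sets are those of $I-B$.

Let $y$ be column $h$ of $I-B$. If $\sigma(i)=K$, the entries of column $h$ of $M_\sigma^{-1}$ on $\Ch(K)$ are $y_i$ at $X_i$, and $y_j-y_i\lambda_{jK}/\lambda_{iK}$ at $X_j\ne X_i$. If $y_i=0$, they agree with $y$. If $y_i\ne0$, they are all nonzero, because the submatrix of $I-F$ with rows $X_i,X_j$ and columns $X_h,K$ has term rank two. The support under the choice $K$ thus contains the true support. After the second pass, the two supports are equal.

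Finally, suppose that $\sigma(i)=K$ at the end. The unused column $m_{X_i}$ is proportional to $m_K-\sum_{j\ne i}\lambda_{jK}m_{X_j}$, so its coordinates have support $\Ch(K)$. The columns of the other latent variables have no component in $\spn m_{\Ch(K)}$, so this choice does not affect their coordinates. \qed

\subsection{The proof of Theorem \ref{thm:algIII}}
An exceptional variable has no latent neighbors and only private children. Hence, up to the order and scale of the columns, $\hat W=\hat\Lambda(I-A)^{-1}$. Here $\hat\Lambda$ has the zero pattern of $\Lambda$, and it differs from $\Lambda$ only in the columns of exceptional variables, in rows with a single nonzero entry. By Lemma~\ref{lem:rows}(c), two nonzero rows of $\hat W$ are proportional exactly when they belong to private children of the same latent variable.

By Lemma~\ref{lem:path}, the support of row $j$ is the union of $\Anc[J]$ over the latent parents $J$ of $X_j$. If it contains $L$, it contains $\Anc[L]$, and a private child of $L$ attains equality. So $R_L$ consists of the observed children of $L$ whose latent parents all lie in $\Anc[L]$.

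If $|R_L|=1$, its member is private by B2. Otherwise $L$ has two private children, either because all members of $R_L$ are private or by B1. In both cases a private child is selected. Therefore $W_0=D(I-A)^{-1}$ for an invertible diagonal $D$. This gives $W_0^{-1}=(I-A)D^{-1}$ and $\hat WW_0^{-1}=\hat\Lambda D^{-1}$. Rescaling the columns of $\hat W$ changes neither zero pattern. \qed

\subsection{The proof of Theorem \ref{thm:main}}
Lemma~\ref{lem:four} and Theorems~\ref{thm:algI}, \ref{thm:algII} and \ref{thm:algIII} show that the algorithms return $\G$ from $C^{(3)}$ and $C^{(4)}$. To obtain the coefficients, scale the columns of $\hat W$ so that $W_0$ has unit diagonal. This scales each latent variable so that its coefficient on the selected child is $1$. The outputs are then $I-B$, $I-A$ and $\Lambda$, apart from the rows of children of exceptional variables.

If $q\ge1$, taking $T=\bm L$ in Lemma~\ref{lem:four} gives $q<p$. Hence $n<2p$. Apart from the eigendecomposition, the algorithms consist of polynomially many linear-algebra computations of polynomial size.

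For $k\ge5$ no set is tight, so Theorem~\ref{thm:mixing} gives $M$ from $C^{(k)}$. Stages II and III use only $M$. \qed

\section{Proofs of the Results in Section \ref{sec:limits}}
\subsection{The proof of Theorem \ref{thm:iff}, parts 1 and 2}
Take a second model of the class with the same $C^{(3)}$ and $C^{(4)}$, and mark its objects with primes. By Lemma~\ref{lem:four} and Theorem~\ref{thm:mixing}, the two mixing matrices have the same columns up to scale. We index the columns of both by the vertices of $\G$. Let $\sigma(i)$ be the column that the second model assigns to $X_i$, and let $O$ be the image of $\sigma$. The ancestral relationships among $\bm X$ agree, so $\sigma(i)\in\Cand(i)$.

\emph{Step 1: the edges among $\bm X$.} Lemma~\ref{lem:flat}, applied in both models, gives
\[
\spn m_{\Ch[X_j]}=\spn\{m_{\sigma(i)}:X_i\in\Ch'[X_j]\}.
\]
Both $m_{X_i}$ and $m_{\sigma(i)}$ have their first nonzero entry in position $i$. Comparing the positions of first nonzero entries in this space gives $\Ch[X_j]=\Ch'[X_j]$. This proves part 1.

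If $\sigma(i)=L$ is latent and $X_j\in\Pa[X_i]$, it follows that $m_L\in\spn m_{\Ch[X_j]}$. By \eqref{eq:block} and Lemma~\ref{lem:path},
\begin{equation}\label{eq:cover}
\sigma(i)=L\in\bm L\quad\Longrightarrow\quad\Omega(L)\subset\Ch[X_j]\ \text{ for all observed }X_j\in\Pa[X_i].
\end{equation}

\emph{Step 2: comparing the kernels.} For latent $J$, the row $g_J$ of $N$ has support $\Pa[J]$, and the rows of the members of $\Cl(J)$ are nonzero multiples of $\delta_J$. All other rows are zero. Since $N$ and $N'$ are kernel bases, $N'=DNR$ with $D$ and $R$ invertible and $D$ diagonal. Pulling back the coordinate axes by $g\mapsto gR$ gives $q$ independent lines in $\R^q$, one for each latent variable of $\G'$. We call them the \emph{new axes}. The coordinates of $g_v$ on the new axes have the support of row $v$ of $N'$. This has three consequences.
\begin{enumerate}
\item[(i)] The new axes are exactly the lines spanned by the nonzero $g_v$ with $v\in O$. This follows from A1$'$ and A2 for $\G'$.
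\item[(ii)] The span of a minimal dependent set of the $g_v$ is a sum of new axes. This is Lemma~\ref{lem:rows}(a) for $N'$.
\item[(iii)] Let $H$ be the $q\times q$ matrix of the new coordinates of $g_v$, $v\notin O$. The expansion of $\det H$ has exactly one nonzero term, because $H$ is $I-A'$ up to permutations and scaling.
\end{enumerate}

Put $E_J=\spn\{\delta_{J'}:J'\in\Pa[J]\}$. The row $g_J$, together with the row of one member of $\Cl(J')$ for each $J'\in\Pa[J]$, forms a minimal dependent set that spans $E_J$. By (ii), $E_J$ is a sum of new axes.

List $\bm L$ in a causal order $L_1,\dots,L_q$. For each $s$, the space
\[
\spn\{\delta_{L_1},\dots,\delta_{L_s}\}=E_{L_1}+\dots+E_{L_s}
\]
is a sum of $s$ new axes. So, for each $J$, exactly one new axis has its last nonzero position at $J$. Call it $\ell_J$. Comparing last nonzero positions gives $E_J=\sum_{J'\in\Pa[J]}\ell_{J'}$. The rows whose last nonzero position is $J$ are those indexed by $\Cl[J]:=\Cl(J)\cup\{J\}$, and they lie in $E_J$. Together with (i), this gives the following.
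\begin{enumerate}
\item[(iv)] The set $\Cl[J]\cap O$ is nonempty, and $g_v$ spans $\ell_J$ for each of its members $v$. For every $v\in\Cl[J]$, the new coordinates of $g_v$ are supported in $\Pa[J]$ and are nonzero at $J$.
\end{enumerate}

Call $i$ \emph{displaced} if $\sigma(i)$ is a latent variable other than the latent parent of $X_i$. By Lemma~\ref{lem:cand}, an observed variable without a latent parent keeps its own column. Its row of $N$ is zero, so it has no latent parent in $\G'$ either.

\emph{Step 3: if no index is displaced, then $\G'=\G$.} In this case $\sigma$ maps each $\Cl(J)$ into $\Cl[J]$, and exactly one element $v_J\in\Cl[J]$ lies outside $O$. By (iv), $\Cl(J)$ is the cluster of the latent variable of $\G'$ with axis $\ell_J$. Name that variable $J$.

By (iv), the entries $(v_J,\ell_J)$ of $H$ are nonzero, so they form the unique term in (iii). That term is the diagonal of $I-A'$. Hence $v_J$ is the column of $J$ in the second model, and (iv) gives $\Pa'[J]\subset\Pa[J]$. Both models attach the same set of columns to $J$ and its cluster. So no index is displaced when their roles are exchanged, and the reverse inclusion follows. Thus $\G'=\G$.

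\emph{Step 4: a displaced index yields a reversible triple.} Let $i$ be the largest displaced index. Put $L=\sigma(i)$ and let $X_i\in\Cl(K)$. By Lemma~\ref{lem:cand}, $K$ is a proper descendant of $L$. Condition 3 of reversibility is \eqref{eq:cover}. In particular, the members of $\Omega(L)\setminus\{X_i\}$ are children of $X_i$, so their indices are not displaced.

Let $\Delta=\Des[L]\cap\bm L$ and $\Pi=\Delta\cap\Anc[K]$. For $J\in\Pi$ we have $X_i\in\Omega(J)\subset\Omega(L)$. Thus $J\in\Cand(i)$, and $J\ne\sigma(j)$ for all $j\ne i$. It follows that the elements of $\bigcup_{J\in\Pi}\Cl[J]$ outside $O$ are exactly $X_i$ and the members of $\Pi\setminus\{L\}$.

Now let $J\in\Delta\setminus\Pi$. No member of $\Cl(J)$ has a displaced index. Moreover, $J=\sigma(j)$ implies $X_j\in\Omega(L)\setminus\{X_i\}$, and hence $X_j\in\Cl(J)$. So exactly one element of $\Cl[J]$ lies outside $O$.

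Since $\Cl[L]\subset O$, (iv) shows that $g_L$ is a multiple of $\delta_L$. Thus $L$ has no parents. Since neither $K$ nor $X_i$ lies in $O$, (iv) shows that $|\Cl(K)|\ge2$. It also shows that $\ell_J=\R\delta_J$ for all $J\in\Pi$.

It remains to prove that the path is unique. Group the latent variables as $\bm L\setminus\Delta$, $\Pi$, $\Delta\setminus\Pi$. No edge goes from a later group to an earlier one. Group the rows of $H$ accordingly, placing $v\in\Cl[J]$ with $J$. By (iv) and the counts above, $H$ is block triangular with square diagonal blocks. By (iii), the determinant of the middle block has exactly one nonzero term.

For $J'\notin\Delta$, the vector $\delta_{J'}\in E_{J'}$ has no new coordinate in $\Pi$. So, in the middle block, row $J\in\Pi\setminus\{L\}$ has support $\Pa[J]\cap\Pi$, and row $X_i$ has support $\{K\}$. Given a directed path from $L$ to $K$, match row $X_i$ to $K$, each vertex of the path other than $L$ to its predecessor, and each remaining row $J$ to $J$. This is a nonzero term of the determinant, and different paths give different terms. The path is therefore unique, and $(L,K,X_i)$ is reversible.

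Steps 3 and 4 prove part 2. \qed

\subsection{The proof of Theorem \ref{thm:iff}, part 3}
Let $(L,K,X_i)$ be reversible, with path $L=J_0\to\dots\to J_s=K$.

\emph{The graph.} Define $\G'$ by moving $X_i$ from $\Cl(K)$ to $\Cl(L)$ and setting
\[
\Pa'[J_{t-1}]=\Pa[J_t]\quad(1\le t\le s),\qquad\Pa'[K]=\{K\}.
\]
All other edges are unchanged. Since the path is unique, no parent of $J_t$ other than $J_{t-1}$ lies in $\Des[L]$. We therefore get a causal order of the latent variables of $\G'$ by listing those outside $\Des[L]$, then $J_s,\dots,J_0$, and then the rest.

In $\G'$, $L$ has at least two observed children. Each other $J_t$ has an observed child and the child $J_{t-1}$. The latent variables off the path keep their observed children and their number of children. So $\G'$ satisfies A1$'$ and A2, and its clusters differ from those of $\G$. The only path from $K$ to $L$ in $\G'$ is the reversed one, and $\Omega'(K)=\Omega(L)$. Hence $(K,L,X_i)$ is reversible in $\G'$, and the same construction leads back to $\G$.

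\emph{The coefficients.} Let $\Theta$ be the set of coefficient vectors for $\G$ that are nonzero along $L\to\dots\to K\to X_i$, with zeros allowed elsewhere. Define $\Theta'$ likewise. On $\Theta$, the entry $w_{iL}$ is the product of the coefficients along this path, so it is nonzero. The vector $y=\delta_L-\sum_jw_{jL}\delta_{X_j}$ lies in $\ker M$, so it is a combination of the latent columns of $Q=I-F$. Transform $Q$ in three steps.
\begin{enumerate}
\item For each observed $X_j\in\Pa[X_i]$, add $(Q_{X_i,X_j}/w_{iL})\,y$ to column $X_j$. This clears its entry in row $X_i$ and creates a nonzero entry in row $L$. All other changes lie in rows of $\Omega(L)\setminus\{X_i\}\subset\Ch(X_j)$.
\item Move row $L$ to position $X_i$, row $X_i$ to position $K$, and row $J_t$ to position $J_{t-1}$ for $1\le t\le s$.
\item The diagonal entries are now nonzero. Divide each row by its diagonal entry.
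\end{enumerate}
The result is $Q'=I-F'$, with $F'$ supported on the edges of $\G'$. The coefficients along the reversed path are the reciprocals of the old ones, and that of $L\to X_i$ is $-w_{iL}$. We have thus defined a smooth map $\phi:\Theta\to\Theta'$.

We can write $Q'=PQ\Gamma$, where $P$ is a scaled permutation matrix and $\Gamma=\left[\begin{smallmatrix}I&*\\0&I\end{smallmatrix}\right]$. By \eqref{eq:MQ}, $MP^{-1}Q'=[\,0\;\;I\,]$, so $M'=MP^{-1}$. The disturbances $\bm u'=P\bm u$ are independent and give $M'\bm u'=M\bm u$.

\emph{Genericity.} Applying the construction to $F'$ undoes the row permutation. It gives $Q''=DQ\Gamma''$, with $D$ diagonal and $\Gamma''$ of the same shape as $\Gamma$. The upper right blocks of $Q$ and $Q''$ vanish and $I-A$ is invertible, so $\Gamma''=I$. The unit diagonals then give $D=I$. By symmetry, $\phi$ is a diffeomorphism from $\Theta$ onto $\Theta'$.

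Hence, for almost all $F$, the matrix $F'$ is nonzero on every edge of $\G'$ and satisfies B4. The vectors $z'_v$ are the $z_v$ up to order and scale, so B5(4) carries over by Lemma~\ref{lem:count}. \qed

\subsection{The proof of Proposition \ref{prop:three}}
Take centered disturbances, and scale $L$ so that its coefficient on $X_1$ is $1$. The columns of $L$, $X_1$ and $X_2$ are then $(1,s_1)^\top$, $(1,s_2)^\top$ and $(0,1)^\top$. Assumption B4 says that $s_1s_2(s_1-s_2)\ne0$. Let $\omega$ and $\gamma$ be the vectors of variances and third cumulants of the disturbances. Let $\Phi$ map $\theta=(s,\omega,\gamma)\in\R^8$ to the seven cumulants of $\bm X$ of orders two and three. Define $\theta_0$ by
\[
s=(-\tfrac12,\tfrac12),\qquad\omega=(1,1,\tfrac32),\qquad\gamma=(1,3,\tfrac{15}4).
\]
At $\theta_0$ we have $(c_{11},c_{12},c_{22})=(2,0,2)$ and $(c_{111},c_{112},c_{122},c_{222})=(4,1,1,4)$. So $\Phi(\theta_0)$ is fixed by the exchange of $X_1$ and $X_2$.

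The derivatives of $\Phi$ in $\omega$ span the three second-order directions. The third-order parts of the derivatives in $\gamma_1,\gamma_2,\gamma_3$ and $s_1$ are
\[
(1,s_1,s_1^2,s_1^3),\quad(1,s_2,s_2^2,s_2^3),\quad(0,0,0,1),\quad\gamma_1(0,1,2s_1,3s_1^2).
\]
They are independent because $s_1\ne s_2$ and $\gamma_1\ne0$. Hence $\Phi$ is a submersion at $\theta_0$.

Let $U$ be a neighborhood of $\theta_0$ on which B4 holds and all entries of $\omega$ and $\gamma$ are positive. Then $\Phi(U)$ is a neighborhood of $\Phi(\theta_0)$. For every $\theta$ close enough to $\theta_0$, exchanging the two variables in $\Phi(\theta)$ therefore gives $\Phi(\theta')$ for some $\theta'\in U$. Exchanging the names of $X_1$ and $X_2$ in the model $\theta'$ produces a model on $\G'$ with the cumulants $\Phi(\theta)$.

Finally, fix a positive variance and a third cumulant. For every sufficiently large fourth cumulant, the $3\times3$ moment matrix is positive definite, so some continuous distribution has these cumulants. The fourth cumulants can thus be chosen so that B5(4) holds in both models. \qed

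\end{document}
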